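# Optimal Bounds for Agnostic Active Learning of Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many non-adaptively chosen labels are needed to fit a single index model $f(\langle \boldsymbol w,\boldsymbol x\rangle)$ to $n$ arbitrarily labelled points in $\mathbb R^d$. The link $f$ is $L$-Lipschitz, and the target squared error is $(1+\gamma)\mathsf{OPT}+\varepsilon\|\boldsymbol X\boldsymbol w^\star\|^2$. Write $N=L^2d/(\gamma\varepsilon)$. When $f$ is known, $O(N)$ leverage score samples suffice, with no logarithmic factor. When $f$ is unknown and $f'$ has total variation at most $VL$, where $1\le V\le\infty$, the bound becomes $O(N\min\{V,\log(2+n/N)\})$. So an unknown convex or sigmoidal link costs only a constant factor, and an arbitrary Lipschitz link costs one logarithm. Failure probability $\delta$ adds $O(N\log(1/\delta))$ labels. We prove matching lower bounds in all parameters whenever $n\ge N$ and $2^{14}\le L^2/\varepsilon\le 2^{14+d^{1/4}}$. The best earlier bounds were quadratic in $1/\varepsilon$ even for constant $\gamma$, and carried several logarithmic factors.

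**Keywords:** active learning, leverage scores, single index models, median of means, lower bounds

## 1. Introduction

A single index model composes a linear form with a scalar link function: $F(\boldsymbol x)=f(\langle\boldsymbol w,\boldsymbol x\rangle)$. These models are used as surrogates for expensive simulations, such as solvers for parametric PDEs. There, candidate inputs are free but each label costs a simulation. The surrogate is also misspecified, so guarantees should hold for arbitrary labels.

For linear models, Chen and Price (2019) found the optimal label complexity. Gajjar et al. (2023a) began the study of Lipschitz links. They showed that an additive error is unavoidable with polynomially many labels, and that $\tilde O(d^2/\varepsilon^4)$ leverage score samples give a constant-factor approximation for a known link. Our starting point is Gajjar et al. (2023b), who obtained $\tilde O(d/\varepsilon^4)$ for a known link and $\tilde O(d^{3/2}/\varepsilon^6)$ for an unknown one.

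Gajjar et al. (2024) lowered both bounds to $\tilde O(d/\varepsilon^2)$ and asked whether the dependence on $1/\varepsilon$ can be linear. Li and Tai (2025) reached approximation factor $1+\varepsilon$ for a known link with $\tilde O(d/\varepsilon^2)$ labels, and proved an $\Omega(d/\varepsilon^2)$ lower bound for that factor. In et al. (2026) extended the upper bound to unknown links and asked whether its $\log n$ factors can be removed. The last two papers also treat $\ell_p$ losses, which we do not.

### 1.1 Contribution

We answer both questions for the squared loss, the second one for non-adaptive sampling, which is the model of all the single index algorithms above.

**Problem 1.** *The input is a matrix $\boldsymbol X\in\mathbb R^{n\times d}$ with rows $\boldsymbol x_j$, a class $\mathcal F$ of links, and a hidden vector $\boldsymbol y\in\mathbb R^n$. How many entries of $\boldsymbol y$ must be read to nearly minimise $\sum_j(f(\langle\boldsymbol w,\boldsymbol x_j\rangle)-y_j)^2$ over $f\in\mathcal F$ and $\boldsymbol w\in\mathbb R^d$?*

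As in earlier work, we select labels by leverage scores. The gain comes from a different way of fitting the model to them.

**Definition 2** (Leverage score)**.** *If $\boldsymbol X$ has rank $d$, row $j$ has leverage score $\tau_j=\boldsymbol x_j^\top(\boldsymbol X^\top\boldsymbol X)^{-1}\boldsymbol x_j$. The scores sum to $d$.*

The table gives orders of magnitude for $L=1$ and constant failure probability.

| | Factor on $\mathsf{OPT}$ | Known link | Unknown Lipschitz link |
|---|---|---|---|
| Gajjar et al. (2023b) | $C$ | $d\log^3d/\varepsilon^4$ | $d^{3/2}\log(n/d)/\varepsilon^6$ |
| Gajjar et al. (2024) | $C$ | $d\log^3d/\varepsilon^2$ | $d(\log^2n+\log^3d)/\varepsilon^2$ |
| **This paper** | $3/2$ | $d/\varepsilon$ | $d\log(2+\varepsilon n/d)/\varepsilon$ |
| Li and Tai (2025); In et al. (2026) | $1+\varepsilon$ | $d\,\mathrm{polylog}(d/\varepsilon)/\varepsilon^2$ | $d\,\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ |
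| **This paper** | $1+\varepsilon$ | $d/\varepsilon^2$ | $d\log(2+\varepsilon^2n/d)/\varepsilon^2$ |

We also show the following.

- All four of our entries are optimal up to constants in the parameter range stated in the abstract. For known links this holds even against adaptive algorithms.
- The cost of an unknown link is governed by the total variation of its slope. For convex or sigmoidal links, the bounds in the known-link column apply and $n$ disappears. Monotonicity alone gives no such saving.

**Organization.** Section 2 fixes notation. Section 3 describes the link classes, the accuracy goal and the estimator. Section 4 states the theorems and explains the ideas behind them. The appendices contain the proofs.

## 2. Notation

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. Scalar functions act entrywise on vectors. The letters $c,C$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $\tilde O$ hides polylogarithmic factors. The variables $\xi_i$ are independent random signs and the $g_i$ are independent standard Gaussians. Covering numbers at radius $\eta$ are written $\mathcal N(\cdot,\cdot,\eta)$.

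## 3. Preliminaries

The loss of a model is $\mathcal L(f,\boldsymbol w)=\|f(\boldsymbol X\boldsymbol w)-\boldsymbol y\|^2$, and $\mathsf{OPT}$ is its infimum over $\mathcal F\times\mathbb R^d$. For the upper bounds we assume that $\boldsymbol X$ has rank $d$, since dependent columns can be deleted.

### 3.1 Assumption on the function class

Let $\mathrm{Lip}_L$ be the class of $L$-Lipschitz functions with $f(0)=0$. This normalisation is used in the proofs of Gajjar et al. (2023b) and is explicit in the later papers. For $1\le V\le\infty$, define

$$\mathrm{Lip}_L(V)=\{f\in\mathrm{Lip}_L:\ f'\text{ agrees a.e. with a function of total variation at most }VL\}.$$

Thus $\mathrm{Lip}_L(\infty)=\mathrm{Lip}_L$. Convex members of $\mathrm{Lip}_L$ lie in $\mathrm{Lip}_L(2)$, and those with unimodal derivative, such as sigmoids, lie in $\mathrm{Lip}_L(4)$. We assume that $\mathcal F$ is nonempty and closed under pointwise limits. This holds for $\mathrm{Lip}_L(V)$, by Helly's selection theorem when $V<\infty$.

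### 3.2 Accuracy goal

Throughout, $0<\gamma\le1/2$, $0<\varepsilon\le L^2$, $0<\delta\le1/10$, and

$$N=\frac{L^2d}{\gamma\varepsilon}.$$

**Definition 3** (Accurate solution)**.** *A pair $(\hat f,\hat{\boldsymbol w})\in\mathcal F\times\mathbb R^d$ is $(\gamma,\varepsilon)$-accurate if*

$$\mathcal L(\hat f,\hat{\boldsymbol w})\le(1+\gamma)\mathcal L(f,\boldsymbol w)+\varepsilon\|\boldsymbol X\boldsymbol w\|^2\qquad\text{for all }(f,\boldsymbol w)\in\mathcal F\times\mathbb R^d.\tag{1}$$

Earlier papers require (1) only at minimisers $(f^\star,\boldsymbol w^\star)$ of $\mathcal L$, with $\gamma=\varepsilon$ or with a large constant in place of $1+\gamma$. Our lower bounds also use (1) only at minimisers.

### 3.3 Subsampled regression

**Sampling process.** A sampling scheme consists of a distribution $p$ on $[n]$, a set $H$ of rows that are read outright, and a disjoint set $A$ of rows whose contribution is estimated from i.i.d. draws from $p$. We use two schemes.

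- *Plain:* $p_j=\tau_j/d$, $H=\emptyset$, and $A=\{j:\tau_j>d/(64nN)\}$. This is ordinary leverage score sampling, with rows of negligible score ignored in the fit.
- *Clipped:* $p_j=\frac12(\tau_j/d+1/n)$, $H=\{j:\tau_j>d/N\}$, and $A=[n]\setminus H$. Here $|H|\le N$.

**Estimating a correlation.** A *batch* consists of $B$ blocks of $\ell$ independent draws from $p$. For $\boldsymbol r,\boldsymbol h\in\mathbb R^n$, it gives the following estimate of $\langle\boldsymbol r,\boldsymbol h\rangle$:

$$\hat E(\boldsymbol r,\boldsymbol h)=\sum_{j\in H}r_jh_j+\operatorname*{median}_{b\in[B]}\ \frac1\ell\sum_{j\text{ drawn in block }b}\mathbf 1[j\in A]\,\frac{r_jh_j}{p_j}.$$

**Fitting in stages.** Let $T=1+\lceil\log_2(L^2/\varepsilon)\rceil$, and set

$$(\alpha_t,\lambda_t)=(1/4,\ 2^{-t}L^2)\quad\text{for }t<T,\qquad(\alpha_T,\lambda_T)=(\gamma/2,\ \varepsilon/2).$$

Draw $T$ independent batches, with sizes given in (5) below, and let $\hat E_t$ use batch $t$. Start from $\boldsymbol v_0=\boldsymbol 0$. For $t=1,\dots,T$, compute

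$$(f_t,\boldsymbol w_t)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ \boldsymbol w\in\mathbb R^d}\ \|f(\boldsymbol X\boldsymbol w)-\boldsymbol v_{t-1}\|^2-2\hat E_t\big(\boldsymbol y-\boldsymbol v_{t-1},f(\boldsymbol X\boldsymbol w)\big)+\frac{\lambda_t}2\|\boldsymbol X\boldsymbol w\|^2,\tag{2}$$

and put $\boldsymbol v_t=f_t(\boldsymbol X\boldsymbol w_t)$. The output is $(f_T,\boldsymbol w_T)$.

All indices are drawn before any label is seen, so the method is non-adaptive. Like the earlier work, we count labels and make no claim about the time needed for the non-convex minimisation.

## 4. Main results

### 4.1 Warm up: The case of fixed $f$

**Theorem 4** (Known link)**.** *Let $\mathcal F=\{f^\star\}$ with $f^\star\in\mathrm{Lip}_L$. For every $\boldsymbol X$ and $\boldsymbol y$, procedure (2) with plain sampling reads $O(N\log(1/\delta))$ labels and returns a $(\gamma,\varepsilon)$-accurate solution with probability at least $1-\delta$.*

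**Optimality.** With $\gamma=1/2$ and $\delta=0.01$, this replaces the $L^4\varepsilon^{-4}d\log^3d$ samples of Gajjar et al. (2023b) by $O(L^2d/\varepsilon)$, which Theorem 7 shows is optimal. For fixed accuracy, it is below the order $d\log d$ that leverage score sampling needs in the worst case to give even a linear subspace embedding.

**Proof technique.** Earlier analyses show that sampling preserves squared distances between models. Those distances involve no labels, so (2) computes them exactly. Only the correlation with the current residual $\boldsymbol r$ is estimated. That term is linear in the model, and Gaussian comparison bounds its error from $m$ samples by about $L\sqrt{d/m}\,\|\boldsymbol r\|\|\boldsymbol X\boldsymbol w\|$. The error is proportional to $\|\boldsymbol r\|$, so each stage makes the next more accurate. The batch sizes grow geometrically, and the last one dominates the cost.

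For linear approximation, repeated estimation of a residual appears in the multilevel methods of Wasilkowski and Woźniakowski (2007) and Krieg (2019). We apply that idea to a non-convex class, with a decreasing penalty. The dependence on $\delta$ comes from uniform median-of-means estimation (Lugosi and Mendelson, 2019; Minsker, 2018).

### 4.2 The case of unknown $f$

**Theorem 5** (Unknown link)**.** *Let $\mathcal F\subseteq\mathrm{Lip}_L(V)$ with $1\le V\le\infty$. For every $\boldsymbol X$ and $\boldsymbol y$, procedure (2) with clipped sampling reads*

$$O\Big(N\big(\min\{V,\log(2+n/N)\}+\log(1/\delta)\big)\Big)\tag{3}$$

*labels and returns a $(\gamma,\varepsilon)$-accurate solution with probability at least $1-\delta$. The same holds for plain sampling with $\log(nN)$ in place of $\log(2+n/N)$.*

**Proof technique.** The link class enters only through one Gaussian width. Like Gajjar et al. (2023b, 2024) and In et al. (2026), we separate the roles of $f$ and $\boldsymbol w$ and compare links on intervals determined by the leverage scores. Among rows with comparable sampling probabilities, an unknown link increases the width by only a constant factor. Summing over dyadic ranges of probabilities gives the logarithm. Covering $f'$ instead of $f$ handles all ranges at once and gives the bound in terms of $V$.

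Gaussian width is unchanged by taking convex hulls, so the result extends to sums of models.

**Corollary 6.** *For any $k$, the bounds of Theorem 5 also hold for models $\sum_{l=1}^kf_l(\langle\boldsymbol w_l,\boldsymbol x\rangle)$ with unknown $f_l\in\mathrm{Lip}_L(V)$, if $\|\boldsymbol X\boldsymbol w\|$ is replaced by $\sum_l\|\boldsymbol X\boldsymbol w_l\|$ in (1) and (2). The number of labels does not depend on $k$.*

### 4.3 Matching lower bounds

**Theorem 7** (Lower bounds)**.** *Suppose $2^{14}\le L^2/\varepsilon\le2^{14+d^{1/4}}$ and $n\ge N$. Consider a randomised algorithm that, on every $n\times d$ instance, reads at most $m$ labels and is $(\gamma,\varepsilon)$-accurate with probability at least $1-\delta$. It may output any function $F:\mathbb R^d\to\mathbb R$.*

*(a) If $\mathcal F$ contains $t\mapsto L(t-\frac12)_+$, then $m\gtrsim\min\{n,N\log(1/\delta)\}$, even if the queries are adaptive.*

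*(b) If $\mathcal F$ contains every link in $\mathrm{Lip}_L(V)$ with slopes in $[L/2,L]$, and the queries are non-adaptive, then $m\gtrsim N\min\{V,\log(2+n/N)\}$.*

*(c) If $1+\gamma$ is replaced by an arbitrarily large finite factor, then (a) and (b) hold with $N$ replaced throughout by $L^2d/\varepsilon$ and $\log(1/\delta)$ replaced by $1$.*

The link in (a) lies in $\mathrm{Lip}_L(1)$, and reading all $n$ labels always suffices. In this parameter range, the non-adaptive label complexity of Problem 1 for $\mathcal F=\mathrm{Lip}_L(V)$ is therefore

$$\Theta\Big(\min\Big\{n,\ N\big(\min\{V,\log(2+n/N)\}+\log(1/\delta)\big)\Big\}\Big).$$

**Proof technique.** Part (a) hides a signal in one of about $L^2d/\varepsilon$ nearly orthogonal directions. Related arguments appear in Gajjar et al. (2023a) and, for $\ell_p$ with $p>2$, in In et al. (2026). For (b), we repeat each direction at many lengths and let the link store one bit per length. The difficulty is that rows in other directions could reveal these bits. We prevent this by choosing directions whose inner products avoid all ratios of the chosen lengths.

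## 5. Conclusion

Leverage score sampling with staged fitting is optimal up to constants among non-adaptive methods. The price of an unknown link is the smaller of the variation of its slope and $\log(2+n/N)$. Our results do not give the exact complexity for unknown links under adaptive queries, or for $\varepsilon$ below the range of Theorem 7.

## Appendix A. Preliminaries

Dividing the links and labels by $L$, and $\varepsilon$ by $L^2$, reduces every statement to $L=1$. We assume this from now on.

In Appendices B and C we also change coordinates so that $\boldsymbol X$ has orthonormal columns. This affects neither the scores nor the procedure. Then

$$\|\boldsymbol X\boldsymbol w\|=\|\boldsymbol w\|,\qquad\|f(\boldsymbol X\boldsymbol w)\|\le\|\boldsymbol w\|,\qquad|f(\langle\boldsymbol x_j,\boldsymbol w\rangle)|\le\sqrt{\tau_j}\,\|\boldsymbol w\|.\tag{4}$$

Put $a_j=\sqrt{2dp_j}$. Under both schemes, $\|\boldsymbol x_j\|^2=\tau_j\le a_j^2$.

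Besides symmetrisation and the bounded differences inequality, we use these standard facts.

**(F1)** (Ledoux and Talagrand, 1991, Chapters 3 and 4.) For bounded $U\subset\mathbb R^m$ and $1$-Lipschitz $\psi$,
$$\mathbb E\sup_{u\in U}\sum_i\xi_i\psi(u_i)\le\mathbb E\sup_{u\in U}\sum_i\xi_iu_i\le\sqrt{\pi/2}\ \mathbb E\sup_{u\in U}\sum_ig_iu_i.$$

**(F2)** (Sudakov–Fernique.) If one centred Gaussian process has $L^2$ increments no larger than those of another, its expected supremum is no larger.

**(F3)** (Talagrand, 2021, Chapter 2.) The expected supremum of a centred Gaussian process on $U$ with canonical metric $\rho$ is within universal constant factors of the chaining functional $\gamma_2(U,\rho)$. This functional is monotone in $\rho$, and $\gamma_2(U,\rho)\lesssim\int_0^\infty\sqrt{\log\mathcal N(U,\rho,\eta)}\,d\eta$. Taking products of admissible partitions gives $\gamma_2(U_1\times U_2,\rho_1+\rho_2)\lesssim\gamma_2(U_1,\rho_1)+\gamma_2(U_2,\rho_2)$.

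**(F4)** (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5.) We have $\log\mathcal N(\mathrm{Lip}_1,L^\infty[-s,s],\eta)\lesssim s/\eta$. For every probability measure $\mu$, the nondecreasing functions $\mathbb R\to[0,1]$ satisfy $\log\mathcal N(\cdot,L^2(\mu),\eta)\lesssim1/\eta$.

The next lemma is a form of the uniform median-of-means bounds cited in Section 4.1. We include its proof.

**Lemma 8** (Median of means)**.** *Let $j_1,\dots,j_m$ be i.i.d. indices, split into $B$ blocks of size $\ell$. Let $\mathcal G$ be a bounded class of functions on $[n]$ with variances at most $\sigma^2$, where $\sigma>0$. Put $\mathfrak R=\mathbb E\sup_{\varphi\in\mathcal G}\frac1m\sum_i\xi_i\varphi(j_i)$. With probability at least $1-e^{-B/8}$, for every $\varphi\in\mathcal G$ the median of the block averages is within $s=16\mathfrak R+4\sigma/\sqrt\ell$ of $\mathbb E\varphi$.*

**Proof** Let $Y_b(\varphi)$ be the average over block $b$ minus $\mathbb E\varphi$. Let $\psi(u)=\min\{|u|/s,1\}$ and $Z=\sup_\varphi\frac1B\sum_b\psi(Y_b(\varphi))$. We have $\mathbb E\psi(Y_b(\varphi))\le\sigma/(s\sqrt\ell)$. Symmetrisation and (F1) give

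$$\mathbb EZ\le\frac{\sigma}{s\sqrt\ell}+\frac2s\,\mathbb E\sup_\varphi\frac1B\sum_b\xi_bY_b(\varphi).$$

By Jensen's inequality, the last expectation does not decrease if each $\varphi(j_i)-\mathbb E\varphi$ is replaced by $\varphi(j_i)-\varphi(j_i')$, where the $j_i'$ are independent copies. These differences are independent and symmetric, so each may be given its own random sign. The expectation is therefore at most $2\mathfrak R$, and $\mathbb EZ\le1/4$.

Changing one block changes $Z$ by at most $1/B$, so $\Pr[Z\ge1/2]\le e^{-B/8}$. If $Z<1/2$, then for every $\varphi$ fewer than half of the blocks have $|Y_b(\varphi)|\ge s$. ■

## Appendix B. Proof of Theorem 4

We argue for a general class, so that Appendix C can reuse the result. For $\boldsymbol c\in\mathbb R^n$ supported on $A$ and $R>0$, define

$$\|\boldsymbol c\|_a^2=\sum_jc_j^2a_j^2,\qquad W(\boldsymbol c,R)=\mathbb E\sup_{f\in\mathcal F,\ \|\boldsymbol w\|\le R}\ \sum_jg_jc_jf(\langle\boldsymbol x_j,\boldsymbol w\rangle).$$

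Call $\kappa\ge1$ a *width bound* if $W(\boldsymbol c,R)\le\sqrt\kappa\,R\|\boldsymbol c\|_a$ for all such $\boldsymbol c$ and $R$. Given a width bound, batch $t$ has $B_t$ blocks of size $\ell_t$, where

$$B_t=\big\lceil8\log(2^{T+1-t}/\delta)\big\rceil,\qquad\ell_t=\Big\lceil\frac{C_0d}{\alpha_t\lambda_t}\Big(1+\frac\kappa{B_t}\Big)\Big\rceil\tag{5}$$

and $C_0$ is a large universal constant. The choice of $T$ ensures $\gamma\varepsilon/4\le\alpha_t\lambda_t\le1$ for all $t$.

**Lemma 9** (Uniform correlation estimate)**.** *Let $\kappa$ be a width bound. Fix $t$ and $\boldsymbol r\in\mathbb R^n$. With probability at least $1-2^{t-T-1}\delta$, all $f\in\mathcal F$ and $\boldsymbol w\in\mathbb R^d$ satisfy*

$$\big|\hat E_t(\boldsymbol r,f(\boldsymbol X\boldsymbol w))-\langle\boldsymbol r,f(\boldsymbol X\boldsymbol w)\rangle\big|\le\tfrac14\big(\alpha_t\|\boldsymbol r\|^2+\lambda_t\|\boldsymbol w\|^2\big).$$

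We prove this in Appendix B.1.

**Lemma 10** (From width to labels)**.** *If $\kappa$ is a width bound, procedure (2) reads $O(N(\kappa+\log(1/\delta)))$ labels and is $(\gamma,\varepsilon)$-accurate with probability at least $1-\delta$.*

**Proof** The minimum in (2) is attained. Indeed, $\mathcal F$ is compact under locally uniform convergence and the objective is continuous. The objective is also coercive in $\boldsymbol w$, uniformly in $f$, because $|\hat E_t|$ grows at most linearly in $\|\boldsymbol w\|$.

The residual $\boldsymbol r_{t-1}=\boldsymbol y-\boldsymbol v_{t-1}$ is independent of batch $t$. Conditioning on earlier batches and taking a union bound, with probability at least $1-\delta$ the conclusion of Lemma 9 holds at every stage $t$ with $\boldsymbol r=\boldsymbol r_{t-1}$. We work on this event and write $e_t=\|\boldsymbol r_t\|^2$.

Let $J_t$ be the objective in (2), and let $z_t=2\langle\boldsymbol r_{t-1},\boldsymbol v_{t-1}\rangle+e_{t-1}$. For every $\boldsymbol h\in\mathbb R^n$,

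$$\|\boldsymbol h-\boldsymbol y\|^2=\|\boldsymbol h-\boldsymbol v_{t-1}\|^2-2\langle\boldsymbol r_{t-1},\boldsymbol h\rangle+z_t.$$

Lemma 9 therefore gives, for all $(f,\boldsymbol w)$,

$$\mathcal L(f,\boldsymbol w)-\tfrac12\alpha_te_{t-1}\ \le\ J_t(f,\boldsymbol w)+z_t\ \le\ \mathcal L(f,\boldsymbol w)+\lambda_t\|\boldsymbol w\|^2+\tfrac12\alpha_te_{t-1}.$$

Fix any $(f,\boldsymbol w)$ and abbreviate $\mathcal L=\mathcal L(f,\boldsymbol w)$. Use the left inequality at the minimiser $(f_t,\boldsymbol w_t)$ and the right one at $(f,\boldsymbol w)$. This yields

$$e_t\le\mathcal L+\lambda_t\|\boldsymbol w\|^2+\alpha_te_{t-1}.\tag{6}$$

We claim that $e_t\le2\mathcal L+2^{1-t}\|\boldsymbol w\|^2$ for $0\le t<T$. For $t=0$, this follows from $\|\boldsymbol y\|^2\le2\mathcal L+2\|f(\boldsymbol X\boldsymbol w)\|^2$ and (4). For the induction step, (6) gives

$$e_t\le\mathcal L+2^{-t}\|\boldsymbol w\|^2+\tfrac14\big(2\mathcal L+2^{2-t}\|\boldsymbol w\|^2\big)\le2\mathcal L+2^{1-t}\|\boldsymbol w\|^2.$$

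In particular $e_{T-1}\le2\mathcal L+2\varepsilon\|\boldsymbol w\|^2$. A last application of (6) gives

$$e_T\le(1+\gamma)\mathcal L+(\tfrac12+\gamma)\varepsilon\|\boldsymbol w\|^2,$$

which implies (1).

It remains to count labels. Put $\kappa'=\kappa+\log(1/\delta)$. Since $2^T\le4/\varepsilon$,

$$|H|+\sum_{t\le T}B_t\ell_t\lesssim N\kappa'+d\sum_{t<T}2^t(\kappa'+T-t)\lesssim N\kappa'+d\,2^T\kappa'\lesssim N\kappa'.\qquad■$$

**Proof** (Proof of Theorem 4) Since $f^\star$ is $1$-Lipschitz, (F2) gives

$$W(\boldsymbol c,R)\le\mathbb E\sup_{\|\boldsymbol w\|\le R}\sum_jg_jc_j\langle\boldsymbol x_j,\boldsymbol w\rangle=R\,\mathbb E\Big\|\sum_jg_jc_j\boldsymbol x_j\Big\|\le R\|\boldsymbol c\|_a.\tag{7}$$

So $\kappa=1$ is a width bound, and Lemma 10 applies. ■

### B.1 Proof of Lemma 9

Drop the index $t$ and put $m=B\ell$. The case $\boldsymbol r=\boldsymbol 0$ is trivial, so assume $\boldsymbol r\ne\boldsymbol 0$. Write $\boldsymbol h=f(\boldsymbol X\boldsymbol w)$ and

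$$\omega(\boldsymbol w)=\alpha\|\boldsymbol r\|^2+\lambda\|\boldsymbol w\|^2\ \ge\ 2\sqrt{\alpha\lambda}\,\|\boldsymbol r\|\|\boldsymbol w\|.$$

*Rows outside $A$.* Rows in $H$ cause no error. Rows outside $A\cup H$ have total leverage at most $d/(64N)=\gamma\varepsilon/64\le\alpha\lambda/16$. By (4) and Cauchy–Schwarz, their contribution to $\langle\boldsymbol r,\boldsymbol h\rangle$ has absolute value at most $\frac14\sqrt{\alpha\lambda}\|\boldsymbol r\|\|\boldsymbol w\|\le\omega(\boldsymbol w)/8$.

It remains to estimate $\sum_{j\in A}r_jh_j$ to within $\omega(\boldsymbol w)/8$. We apply Lemma 8 to the functions

$$\varphi_{f,\boldsymbol w}(j)=\frac{r_jh_j}{p_j\,\omega(\boldsymbol w)}\quad(j\in A),\qquad\varphi_{f,\boldsymbol w}(j)=0\quad(j\notin A).$$

*Variance.* By (4) and $\tau_j\le2dp_j$,

$$\mathbb E\varphi_{f,\boldsymbol w}^2\le\frac{2d\|\boldsymbol r\|^2\|\boldsymbol w\|^2}{\omega(\boldsymbol w)^2}\le\frac d{2\alpha\lambda}=:\sigma^2.$$

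*Rademacher average.* For $R>0$, let

$$S(R)=\sup_{f\in\mathcal F,\ \|\boldsymbol w\|\le R}\ \frac1m\sum_{i:\,j_i\in A}\xi_i\frac{r_{j_i}h_{j_i}}{p_{j_i}}.$$

Taking $\boldsymbol w=\boldsymbol 0$ shows that $S(R)\ge0$. Condition on the sample, and let $n_j$ be the number of times $j$ is drawn. Replace the signs by Gaussians using (F1), and merge repeated indices. This gives $\mathbb E_\xi S(R)\le\sqrt{\pi/2}\,W(\boldsymbol c,R)/m$, where $c_j=\sqrt{n_j}\,r_j/p_j$ for $j\in A$. Since $\mathbb En_j=mp_j$, we have $\mathbb E\|\boldsymbol c\|_a^2\le2dm\|\boldsymbol r\|^2$. Hence

$$\mathbb ES(R)\le\sqrt{\pi d\kappa/m}\ R\|\boldsymbol r\|.$$

Let $R_0=\|\boldsymbol r\|\sqrt{\alpha/\lambda}$, so that $\omega(\boldsymbol w)=\lambda(R_0^2+\|\boldsymbol w\|^2)$. If $k\ge0$ is the least integer with $\|\boldsymbol w\|\le2^kR_0$, then $\omega(\boldsymbol w)\ge4^{k-1}\lambda R_0^2$. Therefore

$$\mathfrak R\le\sum_{k\ge0}\frac{\mathbb ES(2^kR_0)}{4^{k-1}\lambda R_0^2}\le8\sqrt{\frac{\pi d\kappa}{\alpha\lambda m}}.$$

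By (5), $\ell\ge C_0d/(\alpha\lambda)$ and $m\ge C_0d\kappa/(\alpha\lambda)$. For large $C_0$ we get $16\mathfrak R+4\sigma/\sqrt\ell\le1/8$. The median commutes with multiplication by $\omega(\boldsymbol w)>0$, and $e^{-B/8}\le2^{t-T-1}\delta$. Lemma 8 now completes the proof. ■

## Appendix C. Proof of Theorem 5

**Lemma 11** (Width with an unknown link)**.** *Let $\mathcal F\subseteq\mathrm{Lip}_1(V)$. Put $K=1+\log_2(\max_{j\in A}p_j/\min_{j\in A}p_j)$, with $K=1$ if $A$ is empty. Then $C\min\{V,K\}$ is a width bound.*

**Proof** We may take $\mathcal F=\mathrm{Lip}_1(V)$ and $\boldsymbol c\ne\boldsymbol 0$. Let $I_j=[-Ra_j,Ra_j]$, which contains $\langle\boldsymbol x_j,\boldsymbol w\rangle$ whenever $\|\boldsymbol w\|\le R$. Define

$$\rho_1(f,\tilde f)^2=\sum_jc_j^2\|f-\tilde f\|_{L^\infty(I_j)}^2,\qquad\rho_2(\boldsymbol w,\tilde{\boldsymbol w})^2=\sum_jc_j^2\langle\boldsymbol x_j,\boldsymbol w-\tilde{\boldsymbol w}\rangle^2.$$

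By the triangle inequality and the Lipschitz property, the canonical metric of the process defining $W$ is at most $\rho_1+\rho_2$. Moreover, $\rho_2$ is the canonical metric of the linear process in (7). So (F3) gives

$$W(\boldsymbol c,R)\lesssim R\|\boldsymbol c\|_a+\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,\rho_1,\eta)}\,d\eta.\tag{8}$$

*The bound $V$.* Assume $V<\infty$. Let $\mu_j$ be the uniform distribution on $I_j$, and let $\mu=\sum_{j\in A}c_j^2a_j^2\mu_j/\|\boldsymbol c\|_a^2$. This is a probability measure. Since links vanish at $0$,

$$\|f-\tilde f\|_{L^\infty(I_j)}\le\int_{I_j}|f'-\tilde f'|\le2Ra_j\|f'-\tilde f'\|_{L^2(\mu_j)}.$$

It follows that $\rho_1(f,\tilde f)\le2R\|\boldsymbol c\|_a\|f'-\tilde f'\|_{L^2(\mu)}$.

By the Jordan decomposition, each $f'$ is a.e. a difference of two nondecreasing functions with values in $[0,V+1]$. By (F4), the set of derivatives has $L^2(\mu)$ entropy $O(V/\eta)$ at radius $\eta$. Its diameter is at most $2$, because $|f'|\le1$. The integral in (8) is thus at most a constant times

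$$R\|\boldsymbol c\|_a\int_0^2\sqrt{V/\eta}\,d\eta\lesssim\sqrt V\,R\|\boldsymbol c\|_a.$$

*The bound $K$.* Partition $A$ into at most $K$ classes, on each of which $p_j$ varies by a factor of at most $2$. Suppose first that $\boldsymbol c$ is supported on one class, and let $a$ be the largest $a_j$ in that class. Then $\rho_1(f,\tilde f)\le\|\boldsymbol c\|\,\|f-\tilde f\|_{L^\infty[-Ra,Ra]}$. By (F4), the integral in (8) is at most a constant times

$$\|\boldsymbol c\|\int_0^{2Ra}\sqrt{Ra/\eta}\,d\eta\lesssim Ra\|\boldsymbol c\|\le\sqrt2\,R\|\boldsymbol c\|_a.$$

For general $\boldsymbol c$, let $\boldsymbol c^{(k)}$ be its restrictions to the classes. Subadditivity of the supremum and Cauchy–Schwarz give

$$W(\boldsymbol c,R)\le\sum_kW(\boldsymbol c^{(k)},R)\lesssim R\sum_k\|\boldsymbol c^{(k)}\|_a\le\sqrt K\,R\|\boldsymbol c\|_a.\qquad■$$

**Proof** (Proof of Theorem 5) Under clipped sampling, $\frac1{2n}\le p_j\le\frac12(\frac1N+\frac1n)$ on $A$, so $K\le1+\log_2(1+n/N)$. Under plain sampling, $\frac1{64nN}\le p_j\le1$ on $A$, so $K\lesssim\log(nN)$. Apply Lemmas 10 and 11. ■

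### C.1 Proof of Corollary 6

Let $\boldsymbol h=\sum_lf_l(\boldsymbol X\boldsymbol w_l)$ and $\Lambda=\sum_l\|\boldsymbol w_l\|$. The two inequalities in (4) hold for $\boldsymbol h$ with $\Lambda$ in place of $\|\boldsymbol w\|$, and minimisers in (2) exist as before. The only other property of the model used in Lemmas 9 and 10 is the width bound.

Suppose $\Lambda\le R$. For $\boldsymbol w_l\ne\boldsymbol 0$, put $\theta_l=\|\boldsymbol w_l\|/R$ and $\tilde f_l(t)=f_l(\theta_lt)/\theta_l$. Then $\tilde f_l\in\mathrm{Lip}_1(V)$ and $\boldsymbol h=\sum_l\theta_l\tilde f_l(\boldsymbol X\boldsymbol w_l/\theta_l)$, with $\sum_l\theta_l\le1$. So $\boldsymbol h$ is a convex combination of $\boldsymbol 0$ and single index models with weights of norm $R$. The supremum defining $W$ is therefore unchanged, and Lemma 11 still applies. ■

## Appendix D. Proof of Theorem 7

The directions come from a variant of the polynomial construction of DeVore (2007).

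**Lemma 12.** *Let $1\le D\le2^{d^{1/4}}$. There are an integer $\nu\ge1$ and unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_M\in\mathbb R^d$, with $dD/32\le M\le dD$, such that for every $i$,*

$$\sum_{i'\in[M]}\langle\boldsymbol u_i,\boldsymbol u_{i'}\rangle^2\le2D\qquad\text{and}\qquad\langle\boldsymbol u_i,\boldsymbol u_{i'}\rangle\in\{0\}\cup[4^{-\nu},2^{-\nu}]\quad\text{for }i'\ne i.$$

**Proof** If $d<256$, then $D<16$ and the standard basis works with $\nu=1$.

Otherwise choose $\nu\ge2$ with $16^\nu\le d<16^{\nu+1}$. Let $q=4^\nu$, let $D'$ be the largest power of two not exceeding $D$, and set $M=q^2D'$. Then $dD/32\le M\le dD$. Also $\log_2D'<2^{\nu+1}\le2\nu(2^\nu-1)$, so $M\le q^{2^\nu+1}$. The polynomials of degree at most $2^\nu$ over $\mathbb F_q$ therefore have an $\mathbb F_2$-subspace $\mathcal P$ of size $M$ that contains all polynomials of degree at most one.

For $P\in\mathcal P$, let $\boldsymbol u_P\in\mathbb R^{q^2}\subseteq\mathbb R^d$ be $q^{-1/2}$ times the indicator of the graph of $P$. Then $\langle\boldsymbol u_P,\boldsymbol u_{P'}\rangle=z(P-P')/q$, where $z$ counts zeros in $\mathbb F_q$. A nonzero member of $\mathcal P$ has at most $2^\nu$ zeros, which gives the second property.

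Evaluation at two distinct points is a surjective additive map $\mathcal P\to\mathbb F_q^2$. For uniform $P\in\mathcal P$ we thus have $\mathbb Ez(P)^2=1+(q-1)/q\le2$. The sum of squared inner products is at most $2M/q^2\le2D$. ■

Apply the lemma with $D=2^{-14}/\varepsilon$. In the instances below, the rows form groups of identical vectors. A planted model $(f^\star,\boldsymbol w^\star)$ equals the mean label on every group. Hence every function $F$ satisfies

$$\sum_j(F(\boldsymbol x_j)-y_j)^2=\mathcal L(f^\star,\boldsymbol w^\star)+\sum_j\big(F(\boldsymbol x_j)-f^\star(\langle\boldsymbol x_j,\boldsymbol w^\star\rangle)\big)^2.\tag{9}$$

So the planted model is an exact minimiser. Accuracy forces the last sum, which we call the *excess*, to be at most $\gamma\,\mathsf{OPT}+\varepsilon\|\boldsymbol X\boldsymbol w^\star\|^2$. Each instance is padded to $n$ rows with zero rows labelled $0$.

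### D.1 Proof of part (a)

Let $b=1+\lfloor1/(2\gamma)\rfloor$. Then $b\ge2$ and $N\lesssim Mb\le2^{-14}N$. Put $s=\lfloor n/(Mb)\rfloor\ge1$. For $i\in[M]$, group $i$ consists of $bs$ copies of $\boldsymbol u_i$. Choose $I\in[M]$ uniformly. Give the label $b/2$ to $s$ uniformly chosen rows of group $I$, and the label $0$ to all other rows.

The model $f^\star(t)=(t-\frac12)_+$, $\boldsymbol w^\star=\boldsymbol u_I$ matches every group mean. We have $\mathsf{OPT}=sb(b-1)/4$ and $\|\boldsymbol X\boldsymbol w^\star\|^2\le2Dsb$. The permitted excess is at most

$$\frac{sb}4\big(\gamma(b-1)+8\varepsilon D\big)<\frac{sb}4.$$

An output that vanishes on all rows has excess $sb/4$, so it fails.

On the input $\boldsymbol y=\boldsymbol 0$, however, an accurate output must vanish on all rows. Fix a random seed for which it does. Such seeds have total probability at least $0.9$. Let $Q$ be the set queried in that run. If $Q$ misses the $s$ marked rows, the algorithm behaves identically on the planted instance and fails.

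If $m>Mbs/8$, then $m\ge n/16$ and we are done. Otherwise, at least half of the groups contain $m_i\le2m/M\le bs/4$ elements of $Q$. Given that $I=i$ is such a group, $Q$ misses the marked rows with probability

$$\prod_{l=0}^{m_i-1}\Big(1-\frac s{bs-l}\Big)\ge\Big(1-\frac4{3b}\Big)^{m_i}\ge e^{-6m/(Mb)}.$$

Here we used $1-x\ge e^{-2x}$ on $[0,2/3]$. Thus $\delta\ge0.45\,e^{-6m/(Mb)}$. Since $0.45\ge\sqrt\delta$, we obtain $m\ge Mb\log(1/\delta)/12\gtrsim N\log(1/\delta)$. ■

### D.2 Proof of part (b)

*The matrix.* Let $b=1+\lfloor2^{-7}/\gamma\rfloor$, so again $N\lesssim Mb\le2^{-14}N$. Set

$$K=\big\lfloor\min\{V,\log_4(n/(Mb))\}\big\rfloor,\qquad\mathcal K=\{k\in\{0,\dots,K-1\}:\ (k\bmod3\nu)<\nu\}.$$

Then $|\mathcal K|\ge K/3\gtrsim\min\{V,\log(2+n/N)\}$. No difference of two elements of $\mathcal K$ lies in $[\nu,2\nu]$. For $i\in[M]$ and $k\in\mathcal K$, group $(i,k)$ consists of $b4^k$ copies of $2^{-k}\boldsymbol u_i$. This uses at most $Mb4^K\le n$ rows.

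*The links.* Let $\phi_k$ be the continuous function that vanishes outside $(2^{-k-1},2^{-k+1})$, equals $2^{-k}$ at $2^{-k}$, and is linear on the two intervals in between. Its nonzero slopes are $2$ and $-1$. For $\theta\in\{0,1\}^{\mathcal K}$, put

$$f_\theta(t)=\frac34t+\frac18\sum_{k\in\mathcal K}\theta_k\phi_k(t).$$

At each point at most one $\phi_k$ is rising and at most one is falling, so $f_\theta$ has slopes in $[5/8,1]$. Its derivative has total variation at most $6|\mathcal K|/8\le V$. Hence $f_\theta\in\mathcal F$.

For $k,k'\in\mathcal K$ and $i,I\in[M]$, we claim that

$$\phi_k\big(\langle2^{-k'}\boldsymbol u_i,\boldsymbol u_I\rangle\big)=2^{-k}\,\mathbf 1[(i,k')=(I,k)].\tag{10}$$

This is immediate for $i=I$. For $i\ne I$, the argument of $\phi_k$ is zero or lies in $[2^{-k'-2\nu},2^{-k'-\nu}]$. That interval meets $(2^{-k-1},2^{-k+1})$ only if $\nu\le k-k'\le2\nu$, which is excluded.

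*The labels.* Choose $I$ and $\theta$ uniformly and independently. For each $k\in\mathcal K$, choose a uniform set $S_k$ of $4^k$ rows in group $(I,k)$, independently of $\theta$. Define

$$y_j=\frac34\langle\boldsymbol x_j,\boldsymbol u_I\rangle+\frac b8\sum_{k\in\mathcal K}\theta_k2^{-k}\,\mathbf 1[j\in S_k].$$

By (10), the model $(f_\theta,\boldsymbol u_I)$ matches every group mean. Direct calculation gives

$$\mathsf{OPT}=\frac{b(b-1)}{64}\sum_k\theta_k,\qquad\|\boldsymbol X\boldsymbol u_I\|^2\le2Db|\mathcal K|.$$

*Accuracy recovers most bits.* Given the output $F$, define $\hat\theta_k$ by $F(2^{-k}\boldsymbol u_I)=2^{-k}(\frac34+\frac18\hat\theta_k)$. The excess in (9) is at least $\frac b{64}\sum_k(\hat\theta_k-\theta_k)^2$. An accurate output therefore satisfies

$$\sum_k(\hat\theta_k-\theta_k)^2\le|\mathcal K|\big(\gamma(b-1)+128\varepsilon D\big)\le|\mathcal K|/64.$$

Rounding each $\hat\theta_k$ to the nearer of $0$ and $1$ then gets at most a $1/16$ fraction of the bits wrong. The expected fraction of wrong bits is thus at most $1/16+\delta<1/4$.

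*Few queries do not.* The query set $Q$ is independent of $I$, $\theta$ and the sets $S_k$. Each fixed row lies in $\bigcup_kS_k$ with probability at most $1/(Mb)$. So the expected number of $k$ with $Q\cap S_k\ne\emptyset$ is at most $m/(Mb)$.

Condition on the algorithm's seed, on $I$, on all the sets $S_{k'}$, and on all bits other than $\theta_k$. If $Q\cap S_k=\emptyset$, the observed labels do not depend on $\theta_k$, and bit $k$ is wrong with probability $1/2$. The expected fraction of wrong bits is therefore at least

$$\frac12\Big(1-\frac m{Mb|\mathcal K|}\Big).$$

Comparing the two bounds gives $m>Mb|\mathcal K|/2\gtrsim N\min\{V,\log(2+n/N)\}$. ■

### D.3 Proof of part (c)

Take $b=1$ in both constructions, and $s=1$ in the first. Then $\mathsf{OPT}=0$, so the approximation factor plays no role. Also $d/\varepsilon\lesssim M\le2^{-14}d/\varepsilon$.

In Appendix D.1 there is now a single marked row, uniform among $M$ rows. The same comparison with $\boldsymbol y=\boldsymbol 0$ gives $\delta\ge0.9(1-m/M)$, so $m\ge8M/9$. Appendix D.2 applies unchanged with $N=d/\varepsilon$. ■
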